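# A characterization of stable first order maximizers in conic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dür, Jargalsaikhan and Still gave one necessary and one sufficient condition for a first order maximizer of a linear conic program to remain of first order under small perturbations of the data. We close the gap between them for every proper cone in finite dimension. A maximizer of a program with $n$ variables is a stable first order maximizer if and only if the Slater condition holds and, for all complementary pairs $(X,Y)$ near the optimal pairs, the minimal face of the dual cone containing $Y$ has dimension at least $n$. A copositive example shows that neither earlier condition is a characterization. For symmetric cones we classify the stable instances by the ranks of the extreme dual solutions. In particular, over the cone of positive semidefinite matrices with $n\ge2$, a first order maximizer is stable exactly when it is nondegenerate. Over the $k\times k$ copositive cone, stable first order maximizers exist for every $1\le n\le k(k+1)/2$.

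## 1 Introduction

This paper asks when the sharpness of an optimal solution survives errors in the data. Let $E$ be a Euclidean space of dimension $m$, for instance the space $\mathcal S^k$ of symmetric matrices. Let $\mathcal K\subset E$ be a proper cone, that is, a closed convex pointed cone with nonempty interior. An instance $Q=(A,B,c)$ consists of a linear map $Ax=\sum_{i=1}^n x_iA_i$ from $\mathbb R^n$ to $E$, a point $B\in E$ and a vector $c\in\mathbb R^n$, where $n\ge1$. It defines the programs

$$(P)\qquad \max\ c^Tx\quad\text{s.t.}\quad X:=B-Ax\in\mathcal K,$$

$$(D)\qquad \min\ \langle B,Y\rangle\quad\text{s.t.}\quad A^*Y=c,\ \ Y\in\mathcal K^*.$$

**Definition 1.1.** A feasible point $\bar x$ of $(P)$ is a *maximizer of order* $p>0$ if, for some $\gamma>0$, all feasible $x$ near $\bar x$ satisfy
$$c^T\bar x-c^Tx\ge\gamma\|x-\bar x\|^p .$$
A maximizer $\bar x$ of an instance $\bar Q$ is a *stable first order maximizer* if every instance in some neighbourhood of $\bar Q$ has a maximizer of order one.

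By convexity, a maximizer that has an order is the only maximizer.

For linear semi-infinite programs under arbitrary continuous perturbations, stability of first order maximizers was characterized by Nürnberger [Nür85] and by Helbig and Todorov [HT98]. Dür, Jargalsaikhan and Still [DJS15] observed that this characterization does not carry over to conic programs, where far fewer perturbations are allowed, and proved two results in its place. Write $G(Y)$ for the minimal face of $\mathcal K^*$ containing $Y$.

- *Necessity* [DJS15, Theorem 4.23]. Under the Slater condition, stability implies the following condition.

  **C1.** For each dual optimal $\bar Y$, the smallest exposed face of $\mathcal K^*$ containing $\bar Y$ has dimension at least $n$.

- *Sufficiency* [DJS15, Theorem 4.27]. A nondegenerate first order maximizer is stable provided that primal uniqueness and nondegeneracy are stable and the mapping $G$ is lower semicontinuous at the dual solution.

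To our knowledge these are the best conditions available for general cones. The characterizations of the Aubin property [KK13] and of robust isolated calmness [DSZ17] concern the primal-dual solution map. Those properties force a unique dual solution, which stability of the first order does not.

Our main result, Theorem 3.1, gives a condition that is both necessary and sufficient. It needs no nondegeneracy, uniqueness of the dual solution, facial exposedness or semicontinuity. The theorem also shows that it is enough to perturb $B$ and $c$ and to ask for some order below two. First order growth with a uniform constant then follows for perturbations of all the data, and so does Lipschitz continuity of the maximizer.

Section 4 deals with copositive programming (COP). There we show that C1 is not sufficient and that lower semicontinuity of $G$ is not necessary. We also confirm the expectation in [DJS15, Section 4.1] that stable first order maximizers occur in COP for every $n$. Section 5 classifies the stable instances over symmetric cones, which covers block diagonal semidefinite programming (SDP). Section 6 treats the dual program.

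## 2 First order solutions and complementary pairs

For $X\in\mathcal K$ let $J^\Delta(X)=\{Y\in\mathcal K^*\mid\langle X,Y\rangle=0\}$, and let
$$\mathcal C=\{(X,Y)\in\mathcal K\times\mathcal K^*\mid\langle X,Y\rangle=0\}$$
be the set of complementary pairs. We have $Y\in\operatorname{ri}G(Y)$, and $G(Y)\subseteq J^\Delta(X)$ for $(X,Y)\in\mathcal C$. If $Y$ is a combination of points of $\mathcal K^*$ with positive coefficients, then these points lie in $G(Y)$. A face strictly contained in another face has smaller dimension.

The *Slater condition* says that $B-Ax\in\operatorname{int}\mathcal K$ for some $x$. It holds whenever $(P)$ remains feasible under all small changes of $B$: replace $B$ by $B-\varepsilon S$ with $S\in\operatorname{int}\mathcal K$.

A feasible $x$ is a maximizer if $c\in A^*J^\Delta(X)$. Under the Slater condition the converse holds by strong duality, and the set of dual optimal solutions
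$$\mathcal F_D^*(Q)=\{Y\in J^\Delta(X)\mid A^*Y=c\}\tag{2.1}$$
is nonempty and compact, see e.g. [BS00].

A feasible point is *nondegenerate* if $A^*$ is injective on $\operatorname{span}J^\Delta(X)$. This implies the Slater condition. Otherwise separation gives $0\ne W\in\mathcal K^*$ with $A^*W=0$ and $\langle B,W\rangle\le0$, and such a $W$ lies in $J^\Delta(X)$.

We also use the following classical observation. If $x$ is a maximizer for every objective $c+\gamma u$ with $\|u\|\le1$, then
$$c^Tx-c^Tx'\ge\gamma\|x'-x\|\quad\text{for all feasible }x'.\tag{2.2}$$
To see this, take $u=(x'-x)/\|x'-x\|$.

The first two lemmas are standard, compare [Pat96] and [BS00]. We include their short proofs.

**Lemma 2.1.** *Let $Q$ satisfy the Slater condition, let $x$ be a maximizer, and let $Y$ be an extreme point of $\mathcal F_D^*(Q)$. Then $A^*$ is injective on $\operatorname{span}G(Y)$, so $\dim G(Y)\le n$. If $\dim G(Y)=n$, then $x$ is of first order.*

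**Proof.** Let $W\in\operatorname{span}G(Y)$ with $A^*W=0$. For small $\varepsilon>0$ the points $Y\pm\varepsilon W$ lie in $G(Y)\subseteq J^\Delta(X)$, hence in $\mathcal F_D^*(Q)$. Thus $W=0$. If $\dim G(Y)=n$, then $c\in\operatorname{int}A^*G(Y)$. So $x$ is a maximizer for all objectives near $c$, and (2.2) applies. $\square$

**Lemma 2.2.** *Let $\bar Q$ satisfy the Slater condition and have a unique maximizer $\bar x$. Then all instances near $\bar Q$ satisfy the Slater condition and have a maximizer. If $Q_\nu\to\bar Q$, and $x_\nu,Y_\nu$ are primal and dual optimal for $Q_\nu$, then $x_\nu\to\bar x$, and $(Y_\nu)$ is bounded with all cluster points in $\mathcal F_D^*(\bar Q)$.*

**Proof.** Fix $\varepsilon>0$. Slater points are dense in the feasible set. Hence there is a Slater point $x^0$ with $\|x^0-\bar x\|<\varepsilon$ whose objective value exceeds that of every feasible point on the sphere $\|x-\bar x\|=\varepsilon$. By compactness of the sphere, $x^0$ keeps both properties for all $Q$ near $\bar Q$. By convexity, all feasible points of $Q$ that are at least as good as $x^0$ lie inside the sphere. So maximizers exist and are within $\varepsilon$ of $\bar x$.

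For some $\eta>0$ and all large $\nu$ we have
$$\eta\|Y_\nu\|\le\langle B_\nu-A_\nu x^0,Y_\nu\rangle=c_\nu^T(x_\nu-x^0).$$
Thus $(Y_\nu)$ is bounded, and we may pass to the limit in (2.1). $\square$

The next lemma will allow us to pass from orders below two to order one.

**Lemma 2.3.** *Let $(A,B)$ satisfy the Slater condition and let $V\subset\mathbb R^n$ be an open ball. Suppose that for each $c\in V$ the instance $(A,B,c)$ has a maximizer $x(c)$ of some order $p(c)<2$. Then $x(c)$ does not depend on $c\in V$.*

**Proof.** The map $x(\cdot)$ is continuous by Lemma 2.2. Fix $c\in V$. Increasing the order if necessary, assume $1<p=p(c)<2$. For $c'$ near $c$, optimality of $x(c')$ gives
$$\gamma\|x(c)-x(c')\|^p\le c^T\big(x(c)-x(c')\big)\le(c-c')^T\big(x(c)-x(c')\big).$$
Therefore
$$\|x(c)-x(c')\|\le(\|c-c'\|/\gamma)^{1/(p-1)}=o(\|c-c'\|).$$
So $x(\cdot)$ has derivative zero at every point of $V$, and it is constant. $\square$

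A perturbation of $B$ directly produces only exposed faces $J^\Delta(X)$, whereas Lemma 2.1 involves the faces $G(Y)$, which need not be exposed. We link the two by a theorem of Asplund [Asp63]:

*A point of a convex body that lies in a face of dimension at most $q$ is a limit of points lying in exposed faces of dimension at most $q$.*

We need the normal vectors to converge as well. This is achieved by the familiar device of passing to a parallel body.

**Lemma 2.4.** *Each $(X,Y)\in\mathcal C$ is a limit of pairs $(X_\nu,Y_\nu)\in\mathcal C$ with $\dim J^\Delta(X_\nu)\le\dim G(Y)$.*

**Proof.** Put $q=\dim G(Y)$. If $q=m$, take the constant sequence. Otherwise $Y$ is a boundary point of $\mathcal K^*$, so it is complementary to some nonzero $S\in\mathcal K$. The case $X=0$ follows by a diagonal argument from the statement for the pairs $(\varepsilon S,Y)$. Hence we may assume $\rho:=\|X\|>0$.

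Let $\mathbb B$ be the closed unit ball of $E$, and put
$$T=\mathcal K^*\cap(Y+\mathbb B),\qquad T_\rho=T+\rho\mathbb B .$$
For every $Z\in E$ with $\|Z\|=\rho$,
$$\operatorname*{argmin}_{T_\rho}\langle Z,\cdot\rangle=\Big(\operatorname*{argmin}_{T}\langle Z,\cdot\rangle\Big)-Z.\tag{2.3}$$
Taking $Z=X$ shows that $(J^\Delta(X)\cap T)-X$ is a face of $T_\rho$. Its face $(G(Y)\cap T)-X$ is therefore also a face of $T_\rho$. It contains $Y-X$ and has dimension $q$.

By Asplund's theorem there are points $W_\nu\to Y-X$ in exposed faces of $T_\rho$ of dimension at most $q<m$. Write these faces in the form (2.3) with $Z=X_\nu$. Then $W_\nu=Y_\nu-X_\nu$, where $Y_\nu$ minimizes $\langle X_\nu,\cdot\rangle$ on $T$. It follows that $Y_\nu$ is the metric projection of $W_\nu$ onto $T$. Likewise $Y$ is the projection of $Y-X$. By continuity of the projection, $Y_\nu\to Y$, and hence $X_\nu\to X$.

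For large $\nu$ the point $Y_\nu$ is interior to $Y+\mathbb B$. It then minimizes $\langle X_\nu,\cdot\rangle$ on all of $\mathcal K^*$, which means $(X_\nu,Y_\nu)\in\mathcal C$. The exposed face (2.3) is a translate of $J^\Delta(X_\nu)\cap T$. This set contains a neighbourhood of $Y_\nu$ in $J^\Delta(X_\nu)$, so $\dim J^\Delta(X_\nu)\le q$. $\square$

## 3 Characterization of stability

For $(X,Y)\in\mathcal C$ define
$$\mu(X,Y)=\lim_{\varepsilon\downarrow0}\ \min\big\{\dim G(Y')\ \big|\ (X',Y')\in\mathcal C,\ \|X'-X\|+\|Y'-Y\|<\varepsilon\big\}.$$
The function $\mu$ depends only on the cone, and $\mu(X,Y)\le\dim G(Y)$. Given an instance $\bar Q=(\bar A,\bar B,\bar c)$ with maximizer $\bar x$ and slack $\bar X=\bar B-\bar A\bar x$, we replace C1 by the following condition.

**C2.** $\mu(\bar X,\bar Y)\ge n$ for every $\bar Y\in\mathcal F_D^*(\bar Q)$.

**Theorem 3.1.** *Let $\mathcal K$ be a proper cone and let $\bar x$ be a maximizer of $\bar Q$. The following are equivalent.*

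*(a) $\bar x$ is a stable first order maximizer.*

*(b) There are $\gamma>0$, a neighbourhood $\mathcal U$ of $(\bar A,\bar B)$ and a Lipschitz map $\xi:\mathcal U\to\mathbb R^n$ such that, for $(A,B)\in\mathcal U$ and $\|c-\bar c\|\le\gamma$, the point $\xi(A,B)$ is feasible and*
$$c^T\xi(A,B)-c^Tx\ge\gamma\|x-\xi(A,B)\|\quad\text{for all feasible }x.$$

*(c) For all $(B,c)$ near $(\bar B,\bar c)$, the instance $(\bar A,B,c)$ has a maximizer of some order $p<2$, where $p$ may depend on $(B,c)$.*

*(d) The Slater condition holds at $\bar Q$, and $\dim J^\Delta(X)\ge n$ for all $(X,Y)\in\mathcal C$ in some neighbourhood of $\{\bar X\}\times\mathcal F_D^*(\bar Q)$.*

*(e) The Slater condition and C2 hold at $\bar Q$.*

**Proof.** (a)$\Rightarrow$(b): Choose an open neighbourhood $\mathcal U$ and $\gamma>0$ such that all instances with $(A,B)\in\mathcal U$ and $\|c-\bar c\|<3\gamma$ have first order maximizers. They remain feasible under small changes of $B$, so they satisfy the Slater condition. By Lemma 2.2 we may shrink $\mathcal U$ and $\gamma$ so that all their primal and dual optimal solutions have norm at most some $R$. By Lemma 2.3 the maximizer is a function $\xi(A,B)$ of $(A,B)$ alone. The growth inequality now follows from (2.2).

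To prove Lipschitz continuity, let $\xi=\xi(A,B)$ and $\xi'=\xi(A',B')$, and let $Y$ be dual optimal for $(A,B,c)$. Then
$$0\le\langle B'-A'\xi',Y\rangle=c^T(\xi-\xi')+\langle B'-B-(A'-A)\xi',Y\rangle .$$
Together with the same inequality for the two instances exchanged, this gives
$$|c^T(\xi'-\xi)|\le R\|B'-B\|+R^2\|A'-A\|.$$
Taking $c=\bar c\pm\gamma u$ with $\|u\|=1$ shows that $\gamma\|\xi'-\xi\|$ obeys the same bound.

(b)$\Rightarrow$(c): This is immediate.

(c)$\Rightarrow$(d): Let (c) hold for $\|B-\bar B\|<\delta$ and for $c$ in an open ball $V$ around $\bar c$. All these instances satisfy the Slater condition. The set
$$N=\{(X,Y)\mid\|X-\bar X\|<\delta,\ \bar A^*Y\in V\}$$
is an open neighbourhood of $\{\bar X\}\times\mathcal F_D^*(\bar Q)$. Given $(X,Y)\in\mathcal C\cap N$, put $B=X+\bar A\bar x$. Then $\|B-\bar B\|<\delta$, and $\bar x$ is a maximizer of $(\bar A,B,\bar A^*Y)$ by complementarity. By Lemma 2.3 it is a maximizer of $(\bar A,B,c)$ for every $c\in V$. Strong duality gives $V\subseteq\bar A^*J^\Delta(X)$, so $\dim J^\Delta(X)\ge n$.

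(d)$\Rightarrow$(e): Take the neighbourhood in (d) to be open. If it contained a pair $(X,Y)\in\mathcal C$ with $\dim G(Y)<n$, then by Lemma 2.4 it would contain a pair violating (d).

(e)$\Rightarrow$(a): The nonempty compact convex set $\mathcal F_D^*(\bar Q)$ has an extreme point. By C2 its minimal face in $\mathcal K^*$ has dimension at least $n$. Lemma 2.1 shows that $\bar x$ is of first order, hence unique.

Suppose that $Q_\nu\to\bar Q$ and that no $Q_\nu$ has a first order maximizer. By Lemma 2.2, for large $\nu$ the instance $Q_\nu$ satisfies the Slater condition and has a maximizer $x_\nu$, with slack $X_\nu\to\bar X$. Let $Y_\nu$ be an extreme point of $\mathcal F_D^*(Q_\nu)$. Lemma 2.1 gives $\dim G(Y_\nu)<n$. By Lemma 2.2 a subsequence of $(Y_\nu)$ converges to some $\bar Y\in\mathcal F_D^*(\bar Q)$. Then $\mu(\bar X,\bar Y)<n$, contradicting C2. $\square$

The value $p=2$ cannot be admitted in (c), because there are stable second order maximizers that are not of first order [DJS15, Example 4.7].

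Since C2 implies C1, the theorem contains the necessary condition of [DJS15]. Under semicontinuity, C2 can be tested at the dual solutions themselves.

**Corollary 3.2.** *Let $\bar Q$ satisfy the Slater condition and have a maximizer $\bar x$. Assume that the function $\dim G(\cdot)$ on $\mathcal K^*$ is lower semicontinuous at each point of $\mathcal F_D^*(\bar Q)$. Then $\bar x$ is a stable first order maximizer if and only if*
$$\dim G(\bar Y)\ge n\quad\text{for all }\bar Y\in\mathcal F_D^*(\bar Q).$$
*If moreover these faces are exposed, then stability is equivalent to C1.*

**Proof.** The dimension is an integer, so lower semicontinuity gives $\mu(\bar X,\bar Y)=\dim G(\bar Y)$. $\square$

**Remark 3.3.** A nondegenerate first order maximizer has a unique dual solution $\bar Y$, and $\dim G(\bar Y)=n$ [DJS15, Corollary 4.13]. Lower semicontinuity of $G$ implies that of $\dim G$. Corollary 3.2 therefore yields the sufficient condition of [DJS15] without its hypotheses of stable uniqueness and stable nondegeneracy.

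The function $\mu$ also determines for which numbers of variables stability is possible.

**Corollary 3.4.** *Some instance over $\mathcal K$ with $n$ variables has a stable first order maximizer if and only if $\mu$ takes the value $n$. In that case there is such an instance with a nondegenerate maximizer.*

**Proof.** In a stable instance, an extreme dual solution satisfies $n\le\mu(\bar X,\bar Y)\le\dim G(\bar Y)\le n$.

Conversely, suppose that $\mu$ takes the value $n$. Then there is an open set $N$ such that the minimum of $\dim G(Y)$ over $(X,Y)\in\mathcal C\cap N$ is $n$. By Lemma 2.4, some $(\bar X,\bar Y)\in\mathcal C\cap N$ has $\dim J^\Delta(\bar X)\le n$. Since $G(\bar Y)\subseteq J^\Delta(\bar X)$, we get $\dim J^\Delta(\bar X)=\mu(\bar X,\bar Y)=n$.

Let $A_1,\dots,A_n$ be a basis of $\operatorname{span}J^\Delta(\bar X)$, and put $B=\bar X$ and $c=A^*\bar Y$. Then $\bar x=0$ is a nondegenerate maximizer, so the Slater condition holds. The only dual solution is $\bar Y$, so C2 holds. $\square$

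## 4 Stability in copositive programming

Let $\mathcal K=\mathcal{COP}^k$ be the cone of matrices $X\in\mathcal S^k$ with $v^TXv\ge0$ for all $v\ge0$. Its dual $\mathcal{CP}^k$ consists of the finite sums of matrices $vv^T$ with $v\ge0$. The following example explains why C2 refers to nearby pairs, and why it involves $X$ as well as $Y$.

**Example 4.1.** [COP with $n=k=3$] For $\beta\ge0$ consider
$$\max\ 2x_1+x_2+2x_3\quad\text{s.t.}\quad\begin{pmatrix}1&\beta&\beta\\ \beta&-x_1&-x_3\\ \beta&-x_3&-x_2\end{pmatrix}\in\mathcal{COP}^3 .$$
Here $A^*Y=(Y_{22},Y_{33},2Y_{23})$. At $\bar x=0$ we have
$$J^\Delta(\bar X)=\{Y\in\mathcal{CP}^3\mid Y_{11}=0\}\cong\mathcal{CP}^2 .$$
With $b=(0,1,1)^T$, the matrix $\bar Y=e_2e_2^T+bb^T$ is dual feasible and lies in the relative interior of this three-dimensional face. Hence, for every $\beta\ge0$, the point $\bar x$ is a nondegenerate first order maximizer, $\bar Y$ is the only dual solution, and C1 holds.

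*For $\beta=0$ the maximizer is not stable.* For $\varepsilon>0$ put $a=(\varepsilon,1,0)^T$, $w=(1,-\varepsilon,\varepsilon)^T$, and
$$X_\varepsilon=ww^T+\varepsilon(e_1e_3^T+e_3e_1^T),\qquad Y_\varepsilon=aa^T+bb^T .$$
The matrix $X_\varepsilon$ is copositive. A vector $v\ge0$ satisfies $v^TX_\varepsilon v=0$ exactly when $w^Tv=0$ and $v_1v_3=0$, that is, when $v$ is a multiple of $a$ or of $b$. So $J^\Delta(X_\varepsilon)=\operatorname{cone}\{aa^T,bb^T\}$ has dimension two and contains $Y_\varepsilon$. Since $(X_\varepsilon,Y_\varepsilon)\to(\bar X,\bar Y)$, condition (d) of Theorem 3.1 fails. We also see that $G$ is not lower semicontinuous at $\bar Y$.

*For $\beta>0$ the maximizer is stable.* Let $(X,Y)\in\mathcal C$ be close to $(\bar X,\bar Y)$, so that the first row of $X$ is positive. For $v\ge0$ and $v'=(0,v_2,v_3)^T$,
$$v^TXv=v_1(X_{11}v_1+2X_{12}v_2+2X_{13}v_3)+v'^TXv' .$$
This is positive if $v_1>0$. Complementarity therefore forces $Y_{11}=0$. Being close to $\bar Y$, the matrix $Y$ lies in $\operatorname{ri}J^\Delta(\bar X)$. Thus $\dim G(Y)=3$, and C2 holds.

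So C1 is not sufficient and lower semicontinuity of $G$ is not necessary, even at nondegenerate maximizers. Moreover, $A$, $c$, $J^\Delta(\bar X)$ and the dual optimal set do not depend on $\beta$. No criterion using only these objects and the cone can characterize stability.

**Proposition 4.2.** *Over $\mathcal{COP}^k$, stable first order maximizers with $n\ge1$ variables exist if and only if $n\le k(k+1)/2$.*

**Proof.** Necessity follows from Corollary 3.4 and $\mu\le m$. For sufficiency we find $\bar Y\in\mathcal{CP}^k$ with $\mu(0,\bar Y)=n$. Our $\bar Y$ will have exactly $n$ nonzero entries on or above the diagonal. Completely positive matrices are entrywise nonnegative, so every element of $G(\bar Y)$ vanishes wherever $\bar Y$ does. Hence $\dim G(\bar Y)\le n$. It remains to show $\dim G(Y)\ge n$ for all $Y\in\mathcal{CP}^k$ near $\bar Y$.

If $n\le k$, take $\bar Y=\sum_{i\le n}e_ie_i^T$. A nearby $Y=\sum_jv_jv_j^T$ with $v_j\ge0$ has rank at least $n$. So $n$ of the vectors $v_j$ are linearly independent. The corresponding matrices $v_jv_j^T$ are linearly independent elements of $G(Y)$.

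If $n>k$, choose a set $\Gamma$ of $n-k$ pairs $(i,j)$ with $i<j$, and take
$$\bar Y=\sum_{i=1}^ke_ie_i^T+\sum_{(i,j)\in\Gamma}(e_i+e_j)(e_i+e_j)^T .$$
Every $Y\in\mathcal S^k$ has the basis expansion
$$Y=\sum_i\Big(Y_{ii}-\sum_{j\ne i}Y_{ij}\Big)e_ie_i^T+\sum_{i<j}Y_{ij}(e_i+e_j)(e_i+e_j)^T .$$
For $Y\in\mathcal{CP}^k$ near $\bar Y$, all coefficients are nonnegative and at least $n$ are positive. Hence $\dim G(Y)\ge n$. $\square$

## 5 Stability over symmetric cones

Now let $\mathcal K=\mathcal K^*=\mathcal K_1\times\dots\times\mathcal K_l$, where each $\mathcal K_i$ is an irreducible symmetric cone. Examples of such factors are $\mathbb R_+$, the semidefinite cones $\mathcal S^k_+$, and the second order cones of dimension at least three. We write $Y=(Y_1,\dots,Y_l)$.

Let $d_i\ge1$ be the Peirce constant of $\mathcal K_i$. It equals $1$ for $\mathcal S^k_+$, and we set it to $1$ for $\mathbb R_+$. Put
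$$\delta_i(s)=s+\tfrac12d_is(s-1).$$
We use the following standard consequences of the spectral theorem, the Peirce decomposition and the classification of Euclidean Jordan algebras, see [FK94, Fay06].

**(S1)** The faces of $\mathcal K$ are the products of faces of the factors. A face of $\mathcal K_i$ of rank $s$ has dimension $\delta_i(s)$. Its elements have rank at most $s$, with equality exactly on its relative interior.

**(S2)** The rank is lower semicontinuous and subadditive. Every face is generated by its elements of rank one.

**(S3)** For $s\ge1$, the faces of rank $s$ inside a given face of $\mathcal K_i$ of rank $s+1$ form a compact connected manifold of dimension $d_is$. The minimal face of an element of rank $s$ depends continuously on that element. For $s\ge2$ the manifold is $\mathbb{RP}^s$, $\mathbb{CP}^s$, $\mathbb{HP}^s$ or $\mathbb{OP}^2$, and so it is not homeomorphic to a sphere.

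The function $\dim G(Y)=\sum_i\delta_i(\operatorname{rank}Y_i)$ is lower semicontinuous, so Corollary 3.2 applies. Its inequality turns out to be very restrictive: each block has either the largest possible rank in all extreme dual solutions, or rank at most one in all of them.

**Theorem 5.1.** *Let $\mathcal K$ be a symmetric cone as above. Let $\bar Q$ satisfy the Slater condition and have a maximizer $\bar x$. Write $J^\Delta(\bar X)=F_1\times\dots\times F_l$, and let $t_i$ be the rank of $F_i$. Then $\bar x$ is a stable first order maximizer if and only if there is a set $I\subseteq\{i\mid t_i\ge2\}$ such that every extreme point $Y$ of $\mathcal F_D^*(\bar Q)$ satisfies:*

*(i) $\operatorname{rank}Y_i=t_i$ for all $i\in I$;*

*(ii) $\operatorname{rank}Y_i\le1$ for all $i\notin I$, and exactly $n-\sum_{i\in I}\delta_i(t_i)$ of these blocks are nonzero.*

The proof builds on two known ideas. The comparison of a sphere with a projective space in Step 2 is Barvinok's argument for his rank bound [Bar01], which Faybusovich carried over to irreducible symmetric cones [Fay06]. Step 3 is the optimality test of the simplex method, compare [Pat96]. The additional work is to isolate one block from the others and to show that a single set $I$ serves all extreme points.

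**Proof.** Write $A=\bar A$ and $\mathcal D=\mathcal F_D^*(\bar Q)$, and let $\mathcal E$ be the set of extreme points of $\mathcal D$. By Corollary 3.2, stability is equivalent to
$$\dim G(W)=\sum_i\delta_i(\operatorname{rank}W_i)\ge n\quad\text{for all }W\in\mathcal D.\tag{5.1}$$
Each $W\in\mathcal D$ is a convex combination of extreme points, so $G(W)\supseteq G(Y)$ for some $Y\in\mathcal E$. Conditions (i) and (ii) give $\dim G(Y)=n$, and hence they imply (5.1). For the converse, assume (5.1).

*Step 1: the extreme points.* Let $Y\in\mathcal E$. By Lemma 2.1 and (5.1), $A^*$ maps $\operatorname{span}G(Y)$ bijectively onto $\mathbb R^n$. In particular,
$$G(Y)\cap\mathcal D=\{Y\}.\tag{5.2}$$
Conversely, if $W\in\mathcal D$ and $\dim G(W)=n$, then $G(W)=G(Y)$ for some $Y\in\mathcal E$, so $W=Y$. Thus
$$\mathcal E=\{W\in\mathcal D\mid\dim G(W)\le n\},$$
and this set is compact.

On $\mathcal E$ the ranks are lower semicontinuous and the sum in (5.1) is constant. Each $\delta_i$ is strictly increasing on the nonnegative integers, so the ranks are locally constant on $\mathcal E$. Put $I(Y)=\{i\mid\operatorname{rank}Y_i\ge2\}$. It follows that every set $\mathcal E_I=\{Y\in\mathcal E\mid I(Y)=I\}$ is compact.

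*Step 2: raising one rank.* Let $Y\in\mathcal E$. Let $U\in F_i$ have rank one, regard it as an element of the product, and assume $U\notin G(Y)$. Put
$$s=\operatorname{rank}Y_i,\qquad F'=G(Y+U),\qquad\mathcal D'=\mathcal D\cap F'.$$
The $i$th factor of $F'$ has rank $s+1$, and its other factors are those of $G(Y)$. The set $\mathcal D'$ is a face of $\mathcal D$. We claim:
$$s\le1,\quad\text{and all extreme points of }\mathcal D'\text{ lie in }\mathcal E_{I(Y)}.\tag{5.3}$$

For $V\in F'$, let $\hat V\in\operatorname{span}G(Y)$ be determined by $A^*\hat V=A^*V$. Then
$$Y+\varepsilon(V-\hat V)\in\mathcal D'\quad\text{for small }\varepsilon>0.\tag{5.4}$$
Choosing $V\in\operatorname{ri}F'$ shows that $\mathcal D'$ meets $\operatorname{ri}F'$. Consequently
$$\dim\mathcal D'=\dim F'-n=1+d_is,$$
and the relative boundary of $\mathcal D'$ is $\partial\mathcal D'=\mathcal D'\setminus\operatorname{ri}F'$.

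Suppose first that $s=0$. Then $\mathcal D'$ is a segment with endpoints $Y$ and some $W\in\mathcal E$. By (5.2), $\operatorname{rank}W_i=1$. No other rank increases from $Y$ to $W$. Since $\dim G(W)=n$, the other terms of the sum in (5.1) decrease by exactly one in total. Lowering a rank $r\ge2$ in block $j$ would cost at least $1+d_j(r-1)\ge2$. Hence $I(W)=I(Y)$.

Now suppose that $s\ge1$. Then $\partial\mathcal D'$ is homeomorphic to a sphere of dimension $d_is\ge1$, so it is connected. The set
$$\Sigma=\{W\in\partial\mathcal D'\mid\operatorname{rank}W_i\le s\}$$
is closed and contains $Y$. For $W\in\Sigma$, no block has larger rank than the corresponding block of $Y$, so (5.1) forces all these ranks to be equal. If $W'\in\partial\mathcal D'$ is close to $W$, lower semicontinuity gives $\operatorname{rank}W'_j=\operatorname{rank}Y_j$ for $j\ne i$. Since $W'\notin\operatorname{ri}F'$, we must have $\operatorname{rank}W_i'\le s$. Thus $\Sigma$ is also open in $\partial\mathcal D'$, and $\Sigma=\partial\mathcal D'$. All points of $\partial\mathcal D'$ therefore have the same ranks as $Y$ and belong to $\mathcal E_{I(Y)}$.

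Send $W\in\partial\mathcal D'$ to the minimal face of $W_i$. This is a continuous map into the manifold in (S3). It is injective by (5.2), applied to $W$, because the other factors of $G(W)$ do not vary. Both manifolds have dimension $d_is$, so the image is open by invariance of domain. The image is also compact and the target is connected, so the map is a homeomorphism. By (S3), $s=1$. This proves (5.3).

An element $U$ as above exists whenever $\operatorname{rank}Y_i<t_i$. Hence
$$\operatorname{rank}Y_i=t_i\quad\text{for all }Y\in\mathcal E,\ i\in I(Y).\tag{5.5}$$

*Step 3: the set $I(Y)$ does not depend on $Y$.* Fix $I$ with $\mathcal E_I\ne\emptyset$. Let $H\in E$ be arbitrary, and let $Y$ minimize $\langle H,\cdot\rangle$ on the compact set $\mathcal E_I$. By Step 1 there is $z\in\mathbb R^n$ such that $Z=H-Az$ is orthogonal to $\operatorname{span}G(Y)$. Then
$$\langle H,W-Y\rangle=\langle Z,W\rangle\quad\text{for all }W\in\mathcal D.\tag{5.6}$$

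Let $U$ be a rank one element of some $F_i$. If $U\in G(Y)$, then $\langle Z,U\rangle=0$. Otherwise form $\mathcal D'$ as in Step 2. By (5.3), (5.6) and the choice of $Y$, the function $\langle Z,\cdot\rangle$ is nonnegative at the extreme points of $\mathcal D'$, hence on $\mathcal D'$. Applying it to (5.4) with $V=U$ gives $\langle Z,U\rangle\ge0$.

By (S2), $\langle Z,\cdot\rangle$ is nonnegative on $J^\Delta(\bar X)\supseteq\mathcal D$. So $Y$ minimizes $\langle H,\cdot\rangle$ on all of $\mathcal D$. Since $H$ was arbitrary, the compact convex sets $\operatorname{conv}\mathcal E_I$ and $\mathcal D$ coincide, and therefore $\mathcal E=\mathcal E_I$. Now (i) is (5.5), and (ii) follows from the definition of $I(Y)$ and from $\dim G(Y)=n$. $\square$

For a single block and at least two variables, degeneracy is excluded altogether.

**Corollary 5.2.** *Let $\mathcal K$ be an irreducible symmetric cone, for example $\mathcal S^k_+$, and let $n\ge2$. A first order maximizer is stable if and only if it is nondegenerate.*

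**Proof.** A nondegenerate first order maximizer is stable by Corollary 3.2 and Remark 3.3. Conversely, stability implies the Slater condition, so Theorem 5.1 applies with $l=1$. The choice $I=\emptyset$ would give $n\le1$. Hence $I=\{1\}$, and an extreme dual solution satisfies $G(Y)=J^\Delta(\bar X)$. Nondegeneracy follows from Lemma 2.1. $\square$

Thus the instability found in [DJS15, Example 4.22] is shared by every degenerate first order maximizer over $\mathcal S^k_+$ with $n\ge2$. Neither hypothesis of the corollary can be dropped.

**Example 5.3.** [Block diagonal SDP, stable and degenerate] Let $\mathcal K_i=\mathcal S^{k_i}_+$ with $k_i\ge2$, let $I\subseteq\{1,\dots,l\}$ be arbitrary, and put $B=0$. Choose $A$ and $c$ so that the dual constraints fix $Y_i$ to be the identity matrix for $i\in I$, and require $\operatorname{tr}Y_i=1$ for $i\notin I$. This uses $n=\sum_{i\in I}\delta_i(k_i)+l-|I|$ variables.

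The identity lies in the range of $A$, so the Slater condition holds, and $\bar x=0$ is a maximizer. The extreme dual solutions have rank one in every block outside $I$. By Theorem 5.1, $\bar x$ is a stable first order maximizer. It is degenerate, with a nonunique dual solution, unless $I=\{1,\dots,l\}$.

## 6 Stable first order minimizers of (D)

The characterization transfers to $(D)$ by the reformulation used in [DJS15, Section 4.3]. Let $J(X)$ be the minimal face of $\mathcal K$ containing $X$.

**Corollary 6.1.** *Let $\mathcal K$ be a proper cone, let $\bar A$ be injective with $n<m$, and let $\bar Y$ be a minimizer of $(D)$ at $\bar Q$. Then $(D)$ has a first order minimizer for all $Q$ near $\bar Q$ if and only if both of the following hold:*

*(i) at $\bar Q$, the program $(D)$ has a feasible point in $\operatorname{int}\mathcal K^*$;*

*(ii) for every optimal slack $\bar X$ of $(P)$, we have $\dim J(X)\ge m-n$ for all $(X,Y)\in\mathcal C$ near $(\bar X,\bar Y)$.*

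**Proof.** Choose an injective map $A_0:\mathbb R^{m-n}\to E$ with range $\ker A^*$ and a point $B_0$ with $A^*B_0=c$, and put $c_0=A_0^*B$. Substituting $Y=B_0-A_0y$ turns $(D)$ into
$$\max\ c_0^Ty\quad\text{s.t.}\quad B_0-A_0y\in\mathcal K^* .$$
This substitution preserves the order of a solution, and the dual of the new program is $(P)$ written in the variable $X$. Near the given data, $(A_0,B_0,c_0)$ can be chosen to depend continuously on $(A,B,c)$, and conversely. So the two notions of stability agree, and Theorem 3.1 for the cone $\mathcal K^*$ gives the result. $\square$
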